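# A Nearly Tight Lower Bound on the Number of Sweeps for Weston-Watkins SVM Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for the Weston-Watkins support vector machine sweep repeatedly over the training set. The cost of one sweep is well understood, but it was not known how the number of sweeps must grow with the number of classes $k$. We prove that every solver with memory polynomial in $k$ needs $k^{1/2-\epsilon}$ sweeps, even when the data are separable, have $\mathrm{polylog}(k)$ features, and are shuffled before training. The bound is unconditional, and on such data its exponent is optimal. With a constant number of features, $k^{1/3-\epsilon}$ sweeps are still necessary. Both bounds also hold for the Crammer-Singer SVM and multinomial logistic regression, whereas one-versus-one training fits the same data in $\mathrm{polylog}(k)$ sweeps.

## 1 Introduction

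Support vector machines (SVMs) (Cortes & Vapnik, 1995) are extended to $k$ classes in two ways. One can train independent binary machines, as in the one-versus-one and one-versus-rest schemes. Alternatively, one can solve a single "all-in-one" problem, as in the Weston-Watkins (WW) and Crammer-Singer (CS) SVMs (Weston & Watkins, 1999; Crammer & Singer, 2001).

The experiments of Doğan et al. (2016) favor the WW-SVM. However, all-in-one machines have long been regarded as more expensive to train (Hsu & Lin, 2002; Rifkin & Klautau, 2004). It has been unclear whether this expense belongs to the problem or to the available solvers.

The standard solver is block coordinate descent (BCD) on the dual. Each outer iteration, or *sweep*, visits every example and solves a small subproblem. Wang & Scott (2021) solved the subproblem exactly in $O(k\log k)$ time and asked for a lower bound on its complexity. They also proved that BCD converges linearly, at a rate that depends on $k$ and the data in an unspecified way.

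Their subproblem amounts to finding the root of a monotone piecewise linear function, which median search does in optimal $O(k)$ time (Brucker, 1984). Any further obstruction to scaling with $k$ must therefore lie in the number of sweeps. One might hope that there is none. Each hinge term involves only two classes, so with $d$ features the loss is a sum of $d$-dimensional functions. When $d$ is small, each of these can be minimized in few sweeps.

In this work, we show that coupling these easy problems forces about $\sqrt{k}$ sweeps on *every* solver with polynomial memory, already for $d=\mathrm{polylog}(k)$. We place no restriction on the form or the running time of the updates. This gives an exponential separation, in sweeps, between all-in-one and one-versus-one training. We also prove a bound of about $k^{1/3}$ for constant $d$.

### 1.1 Related works

Dual coordinate descent for linear SVMs is due to Hsieh et al. (2008) and, in the multiclass case, Keerthi et al. (2008). Shalev-Shwartz & Zhang (2013) pointed out that its guaranteed linear rate can be arbitrarily poor. Alber et al. (2017) gave distributed solvers for the WW-SVM. These works concern particular algorithms.

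Lower bounds on rounds are known for parallel convex optimization with an oracle (Nemirovski, 1994; Bubeck et al., 2019) and for restricted classes of distributed methods (Arjevani & Shamir, 2015). Their hard instances hide directions in a space of high dimension, which a data set with few features cannot do. For sums of low-dimensional functions, Dong et al. (2022) obtained nearly optimal total oracle complexity with a highly sequential algorithm.

In the streaming literature, sweeps are called passes. Chan & Chen (2007) and Assadi, Karpov & Zhang (2019) studied low-dimensional linear programs. Their lower bounds on passes are at most logarithmic in the number of constraints. Assadi, Chen & Khanna (2019) proved polynomial bounds for minimum cuts, using superpolynomial weights and subquadratic memory. Our instances have polynomially bounded entries, and the memory may be any fixed polynomial. Our upper bound is an application of the streaming interior point method of Liu et al. (2023), which builds on Lee & Sidford (2014).

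We borrow several ideas. The source of hardness is pointer chasing (Nisan & Wigderson, 1991; Yehudayoff, 2020; Mao et al., 2024). Random order is handled through random partitions (Chakrabarti et al., 2008) and additive sharing, as in the XOR gadgets of Assadi & Behnezhad (2021). Classes are placed on the moment curve (Gale, 1963). Our recursive hashing is similar in spirit to tree codes (Schulman, 1996). For constant $d$ we use a step of the sum-check protocol (Lund et al., 1992) to limit the growth of errors. Low-degree extensions serve that purpose in no-signaling proofs and the linear programs derived from them (Kalai et al., 2014; 2016).

To our knowledge, no published lower bound on sweeps grows polynomially with $k$ when the number of features is small.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, and $\operatorname{avg}$ denotes a uniform average. The columns of $\mathbf w\in\mathbb R^{d\times k}$ are $w_1,\dots,w_k$. The notation $\widetilde O$ hides polylogarithmic factors. Sections A.1 to A.4 form the supplementary materials and contain the full proofs.

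## 2 Weston-Watkins linear SVM

Given examples $(x_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$ and a parameter $C>0$, the WW-SVM minimizes

$$
P(\mathbf w)=\frac12\|\mathbf w\|_F^2+C\sum_{i=1}^n\sum_{j\ne y_i}\max\{0,\,1-\langle w_{y_i}-w_j,x_i\rangle\}.
$$

Let $P^*$ be the minimum. We call $\mathbf w$ *separating* if $\langle w_{y_i}-w_j,x_i\rangle>0$ for all $i$ and all $j\neq y_i$.

### 2.1 Sweeping solvers

**Definition 2.1.** The training set is put in a uniformly random order once. A *sweeping solver* then reads it in this order, once per sweep. It carries a *state* of $S$ bits from one example to the next. Each example also has a scratch area of unlimited size, accessible only while that example is being read. Computation and random bits are free. The output is computed from the final state.

Cyclic BCD is a sweeping solver: the state is $\mathbf w$, stored with finite precision, and the scratch area of an example holds its dual block. With $S=\mathrm{poly}(dk)$, the definition also covers gradient, quasi-Newton, Newton, cutting plane and interior point methods. A lower bound for a random order implies the same bound for the worst order.

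### 2.2 Separable training sets

**Definition 2.2.** Let $\mathcal D(k,d,A)$ be the family of training sets with $k$ classes and $d$ features such that:

1. there are at most $k^A$ examples;
2. all features are integers of absolute value at most $k^A$;
3. some $\mathbf w^\circ$ with $\|\mathbf w^\circ\|_F\le 1/k$ has zero hinge loss.

A solver *separates* the family if, on every member, it outputs a separating $\mathbf w$ with probability at least $3/4$.

Up to scaling, these are the data sets of polynomial size with an inverse polynomial margin.

## 3 The number of sweeps

Our main result is the following.

**Theorem 3.1.** *For all $c\ge1$ and $\epsilon>0$ there is a constant $A$ with the following property. For every sufficiently large $k$ there is $d\le(\log k)^A$ such that every sweeping solver with $k^c$ bits of state that separates $\mathcal D(k,d,A)$ makes at least $k^{1/2-\epsilon}$ sweeps.*

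A polynomial bound persists when the number of features does not grow at all.

**Theorem 3.2.** *For all $c\ge1$ and $\epsilon\in(0,1)$ there are constants $A$ and $d=O(c^2/\epsilon^2)$ such that, for every sufficiently large $k$, every sweeping solver with $k^c$ bits of state that separates $\mathcal D(k,d,A)$ makes at least $k^{1/3-\epsilon}$ sweeps.*

The proofs give the same bounds on the number of communication rounds between two machines. Here the examples are divided between the machines at random, local computation is unrestricted, and each message has $k^c$ bits.

### 3.1 Consequences for linear convergence

**Corollary 3.3.** *Let $C\geq 1$. The bounds of Theorems 3.1 and 3.2 hold for solvers that, with probability $3/4$, output $\mathbf w$ with $P(\mathbf w)\le P^*+1/2$ or with $P(\mathbf w)\le k^2P^*$.*

*In particular, let $C=1$ and suppose that on the family of Theorem 3.1 the iterates $\mathbf w^t$ of a solver with $k^c$ bits of state satisfy*

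$$
\mathbb E\,P(\mathbf w^t)-P^*\le\Delta^t\,(P(\mathbf 0)-P^*)
$$

*after $t$ sweeps. Then $1-\Delta=O(k^{-1/2+\epsilon}\log k)$.*

*Proof.* We have $P^*\le 1/(2k^2)$, while $P(\mathbf w)\ge1$ whenever $\mathbf w$ is not separating. This proves the first part. For the second, $P(\mathbf 0)\le k^{A+1}$, so the expected gap is at most $1/8$ after $O(\log k/(1-\Delta))$ sweeps. Now apply Markov's inequality. ∎

The same proof applies to the CS-SVM. The bound for additive error $1/2$ also holds for multinomial logistic regression with $C=1$. There, the objective is $o(1)$ at $\sqrt k\,\mathbf w^\circ$ and at least $\ln 2$ at every non-separating point.

### 3.2 Matching upper bound

**Proposition 3.4.** *Fix $A$ and let $d\le k/4$. On $\mathcal D(k,d,A)$, using $\widetilde O(d^2k^2)$ space:*

1. *a separating $\mathbf w$ with $P(\mathbf w)\le P^*+1/2$ can be found in $\widetilde O(\sqrt{dk})$ sweeps;*
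2. *a one-versus-one classifier with no training errors can be found in $\widetilde O(\sqrt d)$ sweeps.*

*Proof.* We use Theorem 1.1 of Liu et al. (2023). It concerns a linear program with a unit objective vector, $V$ variables and $m\ge V$ streamed constraints, whose feasible region lies in a ball of radius $R$ and contains a ball of radius $r$ with known center. Such a program can be solved to additive error $\delta$ in $\widetilde O(V^2)$ space and $\widetilde O(\sqrt V\log(mR^2/(r\delta)))$ passes.

Maximize $s$ subject to $s\ge-1$, all entries of $\mathbf w$ lying in $[-1/k,1/k]$, and $\langle w_{y_i}-w_j,x_i\rangle\ge s$ for all $i$ and $j\ne y_i$. With center $(\mathbf 0,-1/2)$, both $R$ and $1/r$ are $k^{O(1)}$. The optimum is at least $1$, so we obtain a feasible point with $s\ge1/2$. Then $2\mathbf w$ has zero hinge loss and $P(2\mathbf w)\le 2d/k\le1/2$.

For part 2, run the two-class version of this program for all pairs of classes simultaneously. On each example, the true class wins all of its votes. ∎

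Thus the exponent $1/2$ in Theorem 3.1 cannot be improved.

## 4 Sketch of proof of Theorem 3.1

Let $\mathcal K$ be a set of $N$ *keys*, two of which are named $0$ and $1$. Let $T_1,\dots,T_L:\mathcal K\to\mathcal K$ be *tables*, where $T_L$ takes values in $\{0,1\}$. The *answer* is $T_L\circ\dots\circ T_1(0)$. If two players hold alternate tables and $N$ is large, they need about $L$ messages to find the answer. We build a training set with about $L^2$ classes in which every separating $\mathbf w$ reveals it.

### 4.1 Intuition

Represent keys by nearly orthogonal vectors. A table $T$ can then be written as one linear inequality for each key $a$: the error of the output relative to $T(a)$ is at most $\lambda$ times the error of the input relative to $a$. These inequalities must also hold for all the wrong keys. With few features, this forces $\lambda\ge1+1/\mathrm{polylog}(k)$. Errors of size $1/\mathrm{poly}(k)$ then destroy a plain chain of tables after polylogarithmically many steps.

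It helps to view an approximate solution as a mixture of the right key and wrong keys. A block of tables creates new error in proportion to the wrong mass that passes through it. Suppose the proportion is $1/\ell$. To put $\ell$ blocks in sequence, we make $O(\ell)$ duplicates of each and route mass to duplicates by hashing the key it had *before the first block*.

Each wrong key then meets the right key in at most $1/8$ of a block in total, on average over a few repetitions. The error created there grows by a factor of about $e$ in the remaining blocks. So the whole sequence again has proportion at most $1/\ell$, and we can recurse.

Each level multiplies the length by $\ell$ and the size by about $\ell^2$, which gives the exponent $1/2$. Each inequality involves only one node of the recursion and its children, which keeps the number of features small.

### 4.2 From inequalities to training sets

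**Definition 4.1.** A *local system* with parameters $(K,q,M)$ is a list of homogeneous linear inequalities $\varphi(v)\ge0$, together with $K$ nonempty *bags* of at most $q$ variables each. The bags cover the variables, and each inequality is assigned a bag containing all of its variables. All coefficients are multiples of $1/M$, where $M$ is an integer, and $\|\varphi\|_1\le M$. A vector $v$ is *$\gamma$-feasible* if $v_1=1$ and $\varphi(v)\ge-\gamma$ for every inequality.

**Lemma 4.2.** *Let $k\ge K(q+1)+2$ and let $\Gamma$ be a positive integer. A local system can be turned into a training set with $k$ classes and $q+5$ integer features of size $(kM\Gamma)^{O(1)}$. Given the parameters and the bags, this set consists of $O(kq)$ fixed examples and two examples for each inequality, determined by that inequality and its bag. Moreover:*

1. *if there is a $0$-feasible $v$ with $\|v\|_\infty\le M$, then some $\mathbf w^\circ$ with $\|\mathbf w^\circ\|_F\le1/k$ has zero hinge loss;*
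2. *from any separating $\mathbf w$ one can compute a $(1/\Gamma)$-feasible $v$ without knowing the inequalities.*

To withstand shuffling, we split each table entry into shares.

**Definition 4.3.** A *chasing system* is a local system built from the tables as follows. Its bags and its *public* inequalities are fixed. The other inequalities come in a fixed collection of *packets* of $\ell$ inequalities each. A packet belongs to one table, and that table determines a *secret* in a finite abelian group. The $j$-th inequality of the packet is determined by its $j$-th *share*, and the $\ell$ shares sum to the secret. For all tables and all valid shares, we require:

- *completeness:* there is a $0$-feasible $v$ with $\|v\|_\infty\le M$;
- *soundness:* a fixed rule recovers the answer from any $(1/\Gamma)$-feasible $v$.

**Proposition 4.4.** *Fix $c$. Suppose that for all large $k$ there is a chasing system with*

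$$
K(q+1)+2\le k,\qquad L\le k,\qquad N\ge k^{c+3},\qquad \ell\ge(\log_2k)^2,
$$

*in which $M$, $\Gamma$ and the number of inequalities are $k^{O(1)}$. Then, for some constant $A$ and all large $k$, every sweeping solver with $k^c$ bits of state that separates $\mathcal D(k,q+5,A)$ makes at least $L/2$ sweeps.*

### 4.3 A walk through of the construction

Let $\ell\ge2$, $\eta=1/(200\ell^2)$, $\lambda=1+5\eta$ and $L=\ell^H$. Take $\mathcal K=\mathbb Z/2^\nu\mathbb Z$ and put

$$
m=16\nu,\qquad B=64\ell,\qquad D=10\nu/\eta^2 .
$$

**Lemma 4.5.** *There are codewords $\kappa_{a,b}\in\{\pm1\}^D$, indexed by pairs of keys, such that distinct codewords have inner product at most $\eta D$ in absolute value. There are maps $\chi_{ji}:\mathcal K\to[B]$, for $(j,i)\in[\ell]\times[m]$, such that any two distinct keys collide under at most $m/8$ of them.*

*Proof.* Choose everything uniformly at random. By Hoeffding's inequality, two given codewords fail with probability at most $2e^{-5\nu}$, and there are fewer than $2^{4\nu}/2$ pairs. Two given keys collide $m/64$ times in expectation. By the Chernoff bound, they fail with probability at most $(e/8)^{m/8}<2^{-2\nu}$. Union bounds finish the proof. ∎

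**The tree.** Take a complete tree of height $H$ in which the children of a node are indexed by $(j,i,s)\in[\ell]\times[m]\times[B]$. The root is assigned the sequence $T_1,\dots,T_L$. Child $(j,i,s)$ is assigned the $j$-th of $\ell$ equal consecutive parts of its parent's sequence. Let $T_G$ be the composition of the tables assigned to node $G$.

**The variables.** Each node has a *mass* $t\in\mathbb R$ and vectors $Y_0,\dots,Y_\ell\in\mathbb R^D$. A leaf also has $Z_1,\dots,Z_\ell\in\mathbb R^D$. The mass of the root is $v_1$. For any of these vectors, define the *reading* $Y[a,b]=\langle\kappa_{a,b},Y\rangle/D$. Let

$$
e_j(a,b)=t-Y_j[a,b],\qquad p(a)=e_0(a,a),\qquad \mathrm{leak}(a,b)=e_\ell(a,b)-p(a).
$$

Thus $p(a)$ is the error entering the node, and $\mathrm{leak}(a,T_G(a))$ is the error created inside it.

**The inequalities.** These are imposed for all keys $a,b,b^+,\theta$ and all $j\in[\ell]$, $i\in[m]$. At every node,

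$$
p(a)\ge0. \tag{1}
$$

At an internal node, let primes refer to the child $(j,i,\chi_{ji}(a))$ and put $o_{ji}(a)=\lambda p(a)-t+t'$. We impose

$$
t-Y_0'[b,b]\le\lambda\, e_{j-1}(a,b), \tag{2}
$$

$$
e_j(a,b^+)\le\lambda\, e_{j-1}(a,b)+\lambda\,\mathrm{leak}'(b,b^+), \tag{3}
$$

$$
o_{ji}(a)\ge0, \tag{4}
$$

$$
\frac1m\sum_{j,i}o_{ji}(a)\le\frac{p(a)}4. \tag{5}
$$

A leaf $G$ has one packet for each key $a$, with secret $T_G(a)-a$ and shares $\theta_1(a),\dots,\theta_\ell(a)$. We impose

$$
e_j(a,b+\theta)\le\lambda\, e_{j-1}(a,b)+\lambda\,(Y_0[a,a]-Z_j[a,\theta]), \tag{6}
$$

$$
Y_0[a,a]-Z_j[a,\theta_j(a)]\le5\eta\, p(a). \tag{7}
$$

Finally, at the root,

$$
p(0)\le0,\qquad Y_\ell[0,0]+Y_\ell[0,1]\le\tfrac32t. \tag{8}
$$

All inequalities except (7) are public.

**Lemma 4.6.** *The system (1)–(8) has a $0$-feasible vector with entries in $\{0,\pm1\}$.*

**Lemma 4.7.** *Let $\gamma_h=(16\ell)^{h+1}\gamma$. For every $\gamma$-feasible vector, every node $G$ of height $h$ and every key $a$,*

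$$
\mathrm{leak}(a,T_G(a))\le p(a)/\ell+\gamma_h. \tag{9}
$$

Note that the coefficient $1/\ell$ in (9) does not deteriorate with the height. As a result, errors grow only polynomially in $L$, and inverse polynomial accuracy suffices to read the answer.

## 5 Discussions and future works

We showed that all-in-one multiclass training on separable data with few features takes about $\sqrt k$ sweeps, whichever solver is used. A better subproblem solver can make each sweep cheaper but cannot remove this factor.

The results are asymptotic and worst-case, and they concern inverse polynomial margins. They count sweeps or rounds, not arithmetic operations with random access to the data. The matching upper bound is proved only for separable data.

Two questions remain. For constant $d$, the optimal exponent lies between $1/3$ and $1/2$. Also, our proof does not cover solvers that reshuffle the entire training set before every sweep.

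# Supplementary materials

## A.1 Proof of Lemma 4.2

Write the weight vector of class $j$ as $w_j=(\pi_j,\omega_j)\in\mathbb R^4\times\mathbb R^{q+1}$.

**Two examples enforce one strict inequality.** Let $y\ne j$ be classes and let $g$ be an integer vector. Consider the condition

$$
\langle g,\omega_y-\omega_j\rangle>0. \tag{10}
$$

Let $z\in\mathbb Z^4$ list the coefficients of $x,x^2,x^3,x^4$ in $-(x-y)^2(x-j)^2$, and let $\Lambda$ be a large integer. Include the example $(\Lambda z,g)$ with label $y$ and the example $(\Lambda z,-g)$ with label $j$. A separating $\mathbf w$ satisfies

$$
\pm\Lambda\langle z,\pi_y-\pi_j\rangle+\langle g,\omega_y-\omega_j\rangle>0
$$

for both signs, and hence satisfies (10).

Conversely, suppose the left side of (10) is at least $1$. Set $\pi_i=(i,i^2,i^3,i^4)$ for all $i\in[k]$. Then $\langle z,\pi_y\rangle=\langle z,\pi_j\rangle\ge\langle z,\pi_i\rangle+1$ for $i\notin\{y,j\}$. So both examples have zero hinge loss, provided $\Lambda\ge1+2\|g\|_1\max_i\|\omega_i\|_\infty$.

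**Copying variables into bags.** Add an extra bag $\star$ containing only $v_1$. Use one class for each variable, one for each bag, and one reference class. Add dummy variables until there are exactly $k$ classes.

Write $\omega_j=(u_j,\xi_j)\in\mathbb R\times\mathbb R^q$. Only differences matter, so we translate the reference class to $\omega=0$. Impose the following conditions, each of which consists of one or two inequalities of the form (10):

- (a) $|\xi_{i,s}-\xi_{i,1}|<u_i$ for each variable $i$ and each $s\in[q]$;
- (b) $|\xi_{\beta,s}-\xi_{i,s}|<u_\beta-u_i$ whenever $i$ is the $s$-th variable of bag $\beta$;
- (c) $u_\beta<u_\star$ for each bag $\beta\ne\star$;
- (d) $(2M\Gamma+1)u_\star<\xi_{\star,1}$;
- (e) $M\varphi(\xi_\beta)+u_\beta>0$ for each inequality $\varphi$, where $\beta$ is its bag.

In (e), $\xi_{\beta,s}$ is substituted for the $s$-th variable of $\beta$.

For part 2, put $\hat v_i=\xi_{i,1}$. By (a) and (b), all $u_i$ and $u_\beta$ are positive. By (a)–(c), $|\xi_{\beta,s}-\hat v_i|<u_\star$ whenever $i$ is the $s$-th variable of $\beta$. So (e) gives $\varphi(\hat v)\ge-2Mu_\star$, and (d) gives $\hat v_1>2M\Gamma u_\star$. Hence $\hat v/\hat v_1$ is $(1/\Gamma)$-feasible.

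For part 1, let $R=6M\Gamma+4$. Set $u_i=1$ for variables, $u_\beta=2$ for bags other than $\star$, and $u_\star=3$. Set every coordinate of $\xi_i$, and every copy of variable $i$ in a bag, equal to $Rv_i$. Dummy variables and unused coordinates get the value $0$. Then (a)–(e) hold with slack at least $1$.

All of these numbers have bounds of the form $(kM\Gamma)^{O(1)}$ that depend only on the parameters. So $\Lambda$ can be fixed in advance, and the resulting $\mathbf w$ has zero hinge loss. Finally, multiply all examples by a fixed integer of size $(kM\Gamma)^{O(1)}$ that exceeds $k\|\mathbf w\|_F$, and divide $\mathbf w$ by it. ∎

## A.2 Proof of Proposition 4.4

We use the following result.

**Theorem A.1** (Mao et al., 2024, Theorem 1.2). *Alice and Bob hold independent, uniformly random functions $f_A,f_B:[N]\to[N]$. Starting from $1$, apply $f_A,f_B,f_A,\dots$ for $L$ steps. Any deterministic protocol with $L-1$ rounds, in which Alice speaks first and which outputs the parity of the result with probability at least $2/3$, communicates $\Omega(N/L)$ bits.*

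Identify $[N]$ with $\mathcal K$ so that the starting point is the key $0$. Let the tables alternate between $f_A$ and $f_B$, with the last one followed by the parity map. Each table is then known to one player, its *owner*.

For any valid shares, Lemma 4.2 gives a training set in $\mathcal D(k,q+5,A)$ for a constant $A$. Its examples occupy a fixed list of slots. Each share determines the contents of two slots, and the other slots are public.

Suppose a solver separates this family in fewer than $L/2$ sweeps. The players simulate it using public randomness.

**Drawing the order.** Give each slot an independent uniform time in $[0,1]$ and order the slots by time. Alice holds the slots with time less than $1/2$, and Bob holds the rest.

**Drawing the shares.** In each packet, select the first share for which both slots are held by the owner of the table. If some packet has no such share, the players give up. This has probability at most $k^{O(1)}(3/4)^\ell=o(1)$. The unselected shares are drawn uniformly and publicly. The owner sets the selected share so that the sum is the secret. Each player now knows the contents of all of his or her slots.

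Given the tables and the times, the shares are uniform subject to their sums. For the analysis, draw them from the same law when the players give up. This law does not depend on the times, so the order is uniform and independent of the training set. The solver therefore succeeds with probability at least $3/4$.

**Running the solver.** In each sweep, Alice processes her examples and sends the state to Bob, who processes his and sends it back. Scratch areas stay with their holders. After the last sweep, Bob instead computes $v$ by Lemma 4.2 and announces the answer.

This protocol uses at most $L-1$ rounds and at most $Lk^c\le k^{c+1}$ bits. It is correct with probability at least $3/4-o(1)\ge2/3$. Fixing the randomness gives a deterministic protocol that is as accurate on uniform inputs. Since $N/L\ge k^{c+2}$, this contradicts Theorem A.1 for large $k$. ∎

## A.3 Proof of Theorem 3.1

### A.3.1 Proof of Lemma 4.6

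Declare the root *active* with key $0$. Suppose a node is active with key $\alpha$, and put $\alpha_0=\alpha$.

- If the node is internal, let $\alpha_j$ be the image of $\alpha$ under the first $j$ parts of its sequence. Declare each child $(j,i,\chi_{ji}(\alpha))$ active with key $\alpha_{j-1}$.
- If it is a leaf, let $\alpha_j=\alpha_{j-1}+\theta_j(\alpha)$ and $Z_j=\kappa_{\alpha,\theta_j(\alpha)}$.

In both cases $\alpha_\ell=T_G(\alpha)$, and we set $t=1$ and $Y_j=\kappa_{\alpha,\alpha_j}$. All variables of the remaining nodes are zero, so their inequalities read $0\ge0$.

Consider an active node. Each reading equals $1$ at the encoded pair and lies in $[-\eta,\eta]$ at every other pair. This gives (1) and (8). It also shows that $\mathrm{leak}'(b,b^+)\ge-2\eta$ for every child and all $b,b^+$. Note that $\lambda(1-3\eta)\ge1+\eta$.

*Inequalities (2) and (3).* Their left sides are at most $1+\eta$. If $(a,b)\ne(\alpha,\alpha_{j-1})$, then $e_{j-1}(a,b)\ge1-\eta$, so their right sides are at least $\lambda(1-3\eta)$. If $(a,b)=(\alpha,\alpha_{j-1})$, the child is active with key $b$, and (2) reads $0\le0$. So does (3) when $b^+=\alpha_j$. When $b^+\neq\alpha_j$, we have $\mathrm{leak}'(b,b^+)\ge1-\eta$, and (3) again holds.

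*Inequality (6).* The argument for (3) applies with $Y_0[a,a]-Z_j[a,\theta]$ in place of $\mathrm{leak}'$.

*Inequalities (4), (5) and (7).* If $a=\alpha$, both sides of each vanish. Otherwise $p(a)\in[1-\eta,1+\eta]$. This gives (4). It also gives (7), whose left side is at most $2\eta$. By Lemma 4.5, at most $m/8$ of the children appearing in (5) are active. So the left side of (5) is at most

$$
\ell(\lambda(1+\eta)-1)+\tfrac18\le7\eta\ell+\tfrac18\le\tfrac14(1-\eta).
$$

This proves the lemma. ∎

### A.3.2 A recurrence

**Lemma A.2.** *Let $\bar p,\beta,o_1,\dots,o_\ell\ge0$ and $1\le\rho\le\lambda+\lambda^2/\ell$. Suppose that $f_0=0$, that $\sum_jo_j\le\bar p/4+\ell\beta$, and that*

$$
f_j\le\rho f_{j-1}+11\eta\bar p+\lambda o_j/\ell+\beta\qquad\text{for all }j\in[\ell].
$$

*Then $f_\ell\le\bar p/\ell+5\ell\beta$.*

*Proof.* We have $\rho^\ell\le\exp(5\eta\ell+\lambda)\le3$. The terms added at each step are nonnegative, so

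$$
f_\ell\le3\Big(\frac{11}{200}+\frac\lambda4\Big)\frac{\bar p}\ell+3(\lambda+\ell)\beta .
$$

The claim follows from $\lambda\le1+1/160$ and $\ell\ge2$. ∎

### A.3.3 Proof of Lemma 4.7

We use induction on $h$, with $\gamma_{-1}=\gamma$. Fix $G$ and $a$. Put $p=p(a)$ and $\bar p=p+\gamma$, which is nonnegative by (1). Define $a_0=a,a_1,\dots,a_\ell=T_G(a)$ from $a$ in the same way that the $\alpha_j$ were defined from $\alpha$. Let

$$
f_j=e_j(a,a_j)-p.
$$

Then $f_0=0$ and $f_\ell=\mathrm{leak}(a,T_G(a))$.

If $G$ is a leaf, (6) and (7) give

$$
f_j\le\lambda f_{j-1}+5\eta p+\lambda(5\eta p+\gamma)+\gamma .
$$

So Lemma A.2 applies with $\rho=\lambda$, $o_j=0$ and $\beta=3\gamma_{-1}$.

Suppose $G$ is internal. For the child $(j,i,\chi_{ji}(a))$, inequality (2) gives

$$
p'(a_{j-1})=\big(t-Y_0'[a_{j-1},a_{j-1}]\big)-(t-t')\le\lambda f_{j-1}+o_{ji}(a)+\gamma .
$$

By induction, $\mathrm{leak}'(a_{j-1},a_j)\le p'(a_{j-1})/\ell+\gamma_{h-1}$. Substitute both bounds into (3) and average over $i$. With $o_j=\gamma+\operatorname{avg}_io_{ji}(a)$, this yields

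$$
f_j\le(\lambda+\lambda^2/\ell)f_{j-1}+5\eta p+\lambda o_j/\ell+\lambda\gamma_{h-1}+\gamma .
$$

By (4), $o_j\ge0$. By (5), $\sum_jo_j\le\bar p/4+2\ell\gamma$. So Lemma A.2 applies with $\beta=3\gamma_{h-1}$.

In both cases, $f_\ell\le p/\ell+\gamma+15\ell\gamma_{h-1}\le p/\ell+\gamma_h$. ∎

### A.3.4 Putting it all together

Take $\Gamma=10(16\ell)^{H+1}$ and $\gamma=1/\Gamma$, so that $\gamma_H=1/10$. Let $b$ be the answer. At the root, $t=1$ and $p(0)\le\gamma$. By (9) and (8),

$$
Y_\ell[0,b]\ge1-2\gamma_H\ge\tfrac45,\qquad Y_\ell[0,1-b]\le\tfrac32+\gamma-\tfrac45<\tfrac45. \tag{11}
$$

So the larger of these two readings identifies the answer. This is soundness, and Lemma 4.6 is completeness.

Let $s=\max\{2,\lceil1/\epsilon\rceil\}$, $\nu=\lceil(c+3)\log_2k\rceil$ and $\ell=\nu^s$. Each internal node has $J=\ell mB=1024\,\nu\ell^2$ children. Give each node one bag, containing its own variables and those of its children. Then $K\le2J^H$, while $q$ and $M$ are polynomial in $\nu$.

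Let $H$ be the largest integer with $2J^H(q+1)+2\le k$. Then $J^H=k^{1-o(1)}$, and

$$
L=\ell^H=(J^H)^{\log\ell/\log J}=k^{s/(2s+1)-o(1)}\ge2k^{1/2-\epsilon}
$$

for large $k$. Also $L\le k$ and $\Gamma\le160\ell k$. The number of inequalities is $O(K\ell mN^3)=k^{O(1)}$. Proposition 4.4 now proves the theorem, with $d=q+5=(\log k)^{O(1)}$. ∎

## A.4 Proof of Theorem 3.2

We keep the tree, the constants $\eta$ and $\lambda$, and the definitions of $e_j$, $p$ and $\mathrm{leak}$ in terms of readings. We change the encoding so that the bags have constant size. An inequality with many variables can be split using new variables, but this is affordable only if there are far fewer such inequalities than keys. Low-degree polynomials make this possible.

### A.4.1 The system

Let $r\ge4$ and $\ell\ge2$ be powers of two, and now put $B=16r\ell$ and $m=B^2/\ell$. Let $\mathbb F\subset\mathbb K$ be fields of sizes $B$ and $B^5$.

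The keys are the bivariate polynomials over $\mathbb F$ of degree less than $r$ in each variable. So $N=B^{r^2}$, and the keys $0$ and $1$ are the constant polynomials. Enumerate $\mathbb F^2$ as $(\zeta_{ji})_{j\in[\ell],i\in[m]}$, identify $[B]$ with $\mathbb F$, and let $\chi_{ji}(a)=a(\zeta_{ji})$. Each internal node has $B^3$ children.

Below, $z,\tilde z$ range over $\mathbb K^2$, the symbols $\sigma,\tau,\tau^+$ range over $\mathbb K$, and $s$ ranges over $\mathbb F$. A node has variables $t$, $X(z,\tilde z;\sigma,\tau)$, and $Y_j(z;\sigma,\tau)$ for $j\in[\ell]$. Define

$$
\begin{aligned}
Y_0(z;\sigma,\tau)&=X(z,z;\sigma,\tau), & Y_j[a,b]&=\operatorname{avg}_z Y_j(z;a(z),b(z)),\\
E_a(z,\tilde z)&=t-X(z,\tilde z;a(z),a(\tilde z)), & \delta(z,\zeta;\sigma,s)&=X(z,z;\sigma,\sigma)-X(z,\zeta;\sigma,s).
\end{aligned}
$$

**Every node.** For either choice of coordinate, let $z^x$ denote $z$ with that coordinate replaced by $x$. For both coordinates, all keys $a$, and $\Omega\in\{\mathbb F,\mathbb K\}$, impose

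$$
E_a(z,\tilde z)\ge0,\qquad \operatorname{avg}_{x\in\Omega}E_a(z^x,\tilde z^x)\ge\Big(1-\frac r{|\Omega|}\Big)E_a(z,\tilde z). \tag{12}
$$

**Internal nodes.** For each child $(j,i,s)$, denoted by primes, put $\zeta=\zeta_{ji}$ and $\delta=\delta(z,\zeta;\sigma,s)$. Impose

$$
t'\le X(\zeta,\zeta;s,s),\qquad Y_{j-1}(z;\sigma,\tau)-Y_0'(z;\tau,\tau)\le\delta, \tag{13}
$$

$$
Y_{j-1}(z;\sigma,\tau)-Y_j(z;\sigma,\tau^+)\le\delta+Y_0'(z;\tau,\tau)-Y_\ell'(z;\tau,\tau^+). \tag{14}
$$

**Leaves.** A leaf $G$ has one packet for each pair $(a,z)$, with secret $T_G(a)(z)-a(z)\in\mathbb K$ and shares $\theta_j(a,z)$. Fix $I\subset\mathbb F$ with $|I|=r$ and a bijection $s\mapsto\bar s$ from $\mathbb F$ to $\{0,\dots,B-1\}$. The leaf has further variables $Z_j(z;\sigma,\tau)$, and $\mu_1(z,\zeta;\sigma)$, $\mu_2(z,\zeta;\sigma)$ for $\zeta\in I^2$. Let

$$
Q(z,\zeta;\sigma,s)=\mu_2(z,\zeta;\sigma)-2\bar s\,\mu_1(z,\zeta;\sigma)+\bar s^2\,Y_0(z;\sigma,\sigma).
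$$

Impose

$$
Y_{j-1}(z;\sigma,\tau)-Y_j(z;\sigma,\tau+\tau^+)\le Y_0(z;\sigma,\sigma)-Z_j(z;\sigma,\tau^+), \tag{15}
$$

$$
Q(z,\zeta;\sigma,s)\le B^2\,\delta(z,\zeta;\sigma,s), \tag{16}
$$

and, for every key $a$, with $\sigma=a(z)$,

$$
Y_0(z;\sigma,\sigma)-Z_j(z;\sigma,\theta_j(a,z))\le\sum_{\zeta\in I^2}Q(z,\zeta;\sigma,a(\zeta)). \tag{17}
$$

At the root we again impose (8). All inequalities except (17) are public. Identical public inequalities are listed only once.

### A.4.2 Completeness

Define active nodes and the $\alpha_j$ as in Section A.3.1. The one change is that at a leaf, $\alpha_j$ is now the function on $\mathbb K^2$ given by $\alpha_j(z)=\alpha_{j-1}(z)+\theta_j(\alpha,z)$. Variables of inactive nodes are zero. At an active node, set $t=1$ and

$$
\begin{aligned}
X(z,\tilde z;\sigma,\tau)&=\mathbb 1\{\alpha(z)=\sigma,\ \alpha(\tilde z)=\tau\},\\
Y_j(z;\sigma,\tau)&=\mathbb 1\{\alpha(z)=\sigma,\ \alpha_j(z)=\tau\},\\
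Z_j(z;\sigma,\tau)&=\mathbb 1\{\alpha(z)=\sigma,\ \theta_j(\alpha,z)=\tau\},\\
\mu_e(z,\zeta;\sigma)&=\mathbb 1\{\alpha(z)=\sigma\}\,\big(\overline{\alpha(\zeta)}\big)^e\qquad(e=1,2).
\end{aligned}
$$

The inequalities (8) are immediate.

For (12), $E_a(z,\tilde z)$ is the indicator that $a$ and $\alpha$ differ at $z$ or at $\tilde z$. If they do, then $a-\alpha$ restricts to a nonzero polynomial of degree less than $r$ on one of the two lines. This polynomial vanishes at fewer than $r$ values of $x$.

The first part of (13) holds with equality. In its second part and in (14), the right side is at least $\delta\in\{0,1\}$. So we only need to consider $Y_{j-1}(z;\sigma,\tau)=1$ and $\delta=0$. Then $\alpha(\zeta)=s$, and the child is active with key $\alpha_{j-1}$. Hence $Y_0'(z;\tau,\tau)=1$ and $Y_\ell'(z;\tau,\tau^+)=Y_j(z;\sigma,\tau^+)$, and both inequalities hold with equality.

The right side of (15) is nonnegative. Its left side is positive only if $\alpha(z)=\sigma$ and $\theta_j(\alpha,z)\ne\tau^+$, and then the right side is $1$.

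Finally,

$$
Q(z,\zeta;\sigma,s)=\mathbb 1\{\alpha(z)=\sigma\}\big(\overline{\alpha(\zeta)}-\bar s\big)^2,
$$

which gives (16). The left side of (17) vanishes unless $\alpha(z)=a(z)$ and $\alpha\ne a$. In that case the right side is at least $1$, because a key is determined by its values on $I^2$.

### A.4.3 Soundness

Suppose all the inequalities hold up to an additive $\gamma$. We prove (9) by induction on $h$, now with $\gamma_h=B^{h+4}\gamma$.

Fix a node $G$ and a key $a$. Then $p=p(a)=\operatorname{avg}_zE_a(z,z)$, and $\bar p=p+\gamma\ge0$. Apply (12) to the first coordinate and then to the second. After both steps the two points coincide, so

$$
\operatorname{avg}_{\zeta\in\Omega^2}E_a(\zeta,\zeta)\ge(1-r/|\Omega|)^2E_a(z,\tilde z)-2\gamma. \tag{18}
$$

Put $U=(3r/B^5)\bar p+3\gamma$. Taking $\Omega=\mathbb K$ in (18) gives $E_a(z,\tilde z)\le p+U$ for all $z,\tilde z$. Hence, for every $\zeta\in\mathbb F^2$,

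$$
\operatorname{avg}_z\delta(z,\zeta;a(z),a(\zeta))=\operatorname{avg}_z\big(E_a(z,\zeta)-E_a(z,z)\big)\le U. \tag{19}
$$

**Leaves.** For each $z$, add up (15) over $j$, taking $\sigma=a(z)$, $\tau^+=\theta_j(a,z)$ and $\tau=a(z)+\sum_{j'<j}\theta_{j'}(a,z)$. The left sides telescope. Bound the right sides using (17) and (16), average over $z$, and apply (19). This gives

$$
\mathrm{leak}(a,T_G(a))\le\ell\big(r^2B^2U+(r^2+2)\gamma\big)\le p/\ell+B^4\gamma,
$$

where the last step uses $B=16r\ell$.

**Internal nodes.** Define $a_j$ and $f_j$ as in Section A.3.3, and put

$$
o_{ji}=p+U-E_a(\zeta_{ji},\zeta_{ji})\ge0,\qquad o_j=\operatorname{avg}_io_{ji}.
$$

In (18), take $\Omega=\mathbb F$ and $\tilde z=z$, and average over $z$. We get $\operatorname{avg}_{\zeta\in\mathbb F^2}E_a(\zeta,\zeta)\ge p-(2r/B)\bar p-2\gamma$. Therefore

$$
\sum_jo_j\le\ell\big(U+(2r/B)\bar p+2\gamma\big)\le\bar p/4+5\ell\gamma .
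$$

Consider the child $(j,i,a(\zeta_{ji}))$. Substitute $\sigma=a(z)$, $\tau=a_{j-1}(z)$ and $\tau^+=a_j(z)$ in (13) and (14), and average over $z$. By (19),

$$
p'(a_{j-1})\le f_{j-1}+o_{ji}+2\gamma,\qquad f_j\le f_{j-1}+U+\mathrm{leak}'(a_{j-1},a_j)+\gamma .
$$

Apply the induction hypothesis to the child and average over $i$. Since $3r/B^5\le\eta$,

$$
f_j\le(1+1/\ell)f_{j-1}+\eta\bar p+o_j/\ell+6\gamma_{h-1}.
$$

Lemma A.2 with $\beta=6\gamma_{h-1}$ gives $f_\ell\le p/\ell+31\ell\gamma_{h-1}\le p/\ell+\gamma_h$. This completes the induction.

If $\gamma_H\le1/10$, the answer can be read as in (11).

### A.4.4 Putting it all together

The only inequalities with many variables are (8) and the second family in (12). The latter depends on $a$ only through its restrictions to two lines. Each restriction is a polynomial of degree less than $r$ over $\mathbb K$. So a node has at most $4B^{10r+20}$ such inequalities, each with at most $B^5+2$ variables.

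Replace each of these wide inequalities, written as $\sum_{i\le W}\varphi_iv_i\ge0$, by

$$
S_i\le S_{i-1}+\varphi_iv_i\quad(i\in[W]),\qquad S_W\ge0,
$$

where $S_0=0$ and $S_1,\dots,S_W$ are new variables. Completeness is preserved by taking partial sums. If the new inequalities hold up to $1/\Gamma$, then the original ones hold up to $(W+1)/\Gamma\le3B^{10}/\Gamma=:\gamma$. Taking $\Gamma=B^{H+15}$ gives $\gamma_H=3/B\le1/10$.

Give each public inequality its own bag. For (17), give each leaf one bag for every $(j,z,\sigma,\tau)$. It contains $Y_0(z;\sigma,\sigma)$, $Z_j(z;\sigma,\tau)$, and the variables $\mu_1(z,\zeta;\sigma)$ and $\mu_2(z,\zeta;\sigma)$ for $\zeta\in I^2$. These bags do not depend on the shares. Discard any variable that lies in no bag.

Then $q=2r^2+2$, and we may take $M=B^{10}$. For large $B$, each of the at most $2B^{3H}$ nodes has at most $B^{10r+27}$ bags. Hence

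$$
K(q+1)+2\le B^{3H+20r}.
$$

It remains to choose the parameters. Let $u=\lceil3/\epsilon\rceil$, let $r$ be the least power of two with $r\ge(c+3)(3u+21)$, and let $H=ur$. These are constants. Let $\ell$ be the largest power of two for which $B^{3H+20r}\le k$. Then $k=\Theta(B^{(3u+20)r})$. For large $k$, this gives

$$
N=B^{r^2}\ge k^{c+3},\qquad L=\ell^H=\Theta\big(k^{u/(3u+20)}\big)\ge2k^{1/3-\epsilon}.
$$

Moreover $L\le k$ and $\ell=k^{\Omega(1)}$, while $M$, $\Gamma$ and the number of inequalities are $k^{O(1)}$. Proposition 4.4 proves the theorem, with $d=2r^2+7=O(c^2/\epsilon^2)$. ∎
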